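# The critical sparsity for sign concentration with losses of Huber type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the signs of an $s$-sparse risk minimizer from $n$ observations when no model is imposed on the data. We assume a bounded dictionary of size $M\ge n$, a bounded target function, a restricted eigenvalue condition and a curvature condition. Let $s=\lfloor n^a\rfloor$ with $0<a<1$, let $\log M=n^{o(1)}$, and take any loss of Huber type whose derivative has Hölder exponent $\beta$. Nonzero coefficients of order $\sqrt{(\log M)/n}$ suffice if $a<1-1/\beta$. If $a>1-1/\beta$, then for infinitely many $n$ every estimator needs coefficients larger by a power of $n$. For the Huber loss itself, the required size is $\min(\sqrt{s/n},n^{-1/4})$ up to powers of $\log M$. For logistic regression and for regression with symmetric noise, the order $\sqrt{(\log M)/n}$ suffices whenever $s\log M\le n^{1-\epsilon}$.

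## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with law $P$, and let $f_1,\dots,f_M$ be a dictionary of real functions of $X$. Put $f_\theta=\sum_j\theta_jf_j$ and $F=(f_1(X),\dots,f_M(X))^T$. The norms of $L_2(P)$ and $L_\infty(P)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$. For a vector $\theta$, we write $|\theta|_p$ for its $l_p$ norm, $J(\theta)$ for its support, and $\theta_J$ for the vector obtained by setting the coordinates outside $J$ to zero. Throughout,
$$M\ge n,\qquad r=\sqrt{\frac{\log M}{n}}.$$

The loss $\gamma(y,u)$ is convex, Lipschitz and differentiable in $u$, and $\psi=\partial_u\gamma$ is absolutely continuous in $u$. Primes denote derivatives in $u$, and we fix a nonnegative version of $\psi'$. The target $\theta^*$ is a sparse minimizer of the risk
$$R(\theta)=\mathbb E\big[\gamma(Y,f_\theta(X))-\gamma(Y,0)\big].$$

Lounici [15] proved oracle inequalities for a generalized Dantzig estimator in this framework. He also proved a sign concentration property: after thresholding, the estimator finds the signs of $\theta^*$ when the nonzero coefficients exceed a multiple of $r$. Besides mutual coherence of the dictionary, this result has two restrictions. It needs $s=O((n/\log M)^{1/4})$. It also covers only the Huber loss in a linear model with independent symmetric noise. He explains that his argument does not extend to the general case because the Hessian of the risk may be coherent.

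We determine how far both restrictions can be lifted. The obstacle turns out to be the smoothness of the loss. Let $\rho^*$ be the smallest size of the nonzero coefficients that permits sign recovery under Assumptions 1–3 below, which are boundedness, restricted eigenvalue and curvature conditions. Our results are the following.

* Consider any loss of Huber type, as defined in Section 2, whose derivative has Hölder exponent $\beta$, and let $\log M=n^{o(1)}$. The critical exponent of $s$ for the relation $\rho^*\asymp r$ is exactly $1-1/\beta$ (Theorem 3).
* For the Huber loss, $\rho^*\ge c\sqrt{s/n}/\log n$ when $s\le\sqrt n$, even for a known orthonormal dictionary with values $\pm1$ (Corollary 1). So in the general case no estimator has the sup-norm rate or the sign property of [15] once $s$ is a power of $n$ and $\log M=n^{o(1)}$.
* In linear regression with symmetric noise and in logistic regression, coefficients of order $r$ suffice when $s\log M\le n^{1-\epsilon}$ (Corollaries 2 and 3). The estimator is new and solves $O(\log n)$ convex programs.

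Support recovery with non-quadratic losses was studied by Bunea [3], Fan, Xue and Zou [6], Li et al. [12], Loh and Wainwright [14], Pan, Sun and Zhou [17], and Hermann and Holzmann [7]. For a fixed non-quadratic loss and a general bounded dictionary, the guarantees at level $r$ that we know of stop around $s=\sqrt n$. Without variable selection, Lin et al. [13] reach dimension $n^{2/3}$ with the jackknife. Lei, Bickel and El Karoui [10] and Sur and Candès [18] allow dimension proportional to $n$, in correctly specified models with special designs.

The relation $a=1-1/\beta$ is known in the estimation of smooth functionals; see Nemirovski [16], Koltchinskii and Zhilova [9], and Koltchinskii and Li [8]. The lower bounds there concern the worst functional in a Hölder ball, whereas ours hold for each given loss. The upper bounds there need derivatives bounded independently of the dimension. For a bounded dictionary, the $l$-th derivative of $\nabla R$ can have norm of order $s^{(l-1)/2}$ on $s$-sparse vectors, so a different argument is needed.

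We borrow three tools: Taylor expansions with independent preliminary estimators [16, 8], priors with matching moments [11, 4], and multi-stage convex relaxation [19]. The new device in the upper bound is a score that is exactly linear in a small window around the preliminary estimators and depends weakly on them everywhere.

Section 2 contains the lower bound and Section 3 the upper bound. Section 4 combines them, Section 5 treats examples, and Section 6 lists the classical results that we use.

## 2 Lower bounds for sign concentration

The constants $K,L\ge1$, $\zeta\in(0,1]$ and $\tau\in(0,1/2]$ are fixed. We begin with a restricted eigenvalue condition of the type introduced in [1].

**Assumption 1.** We have $\|f_j\|=1$ and $\|f_j\|_\infty\le L$ for all $j$. Moreover, $\|f_\Delta\|\ge\zeta|\Delta_J|_2$ whenever $|J|\le5s/4$ and $|\Delta_{J^c}|_1\le\frac54|\Delta_J|_1$.

The coherence condition of [15] gives $|\mathbb E f_jf_k|\le1/(3s)$ for $j\ne k$, and this implies the second part with $\zeta=1/30$. Indeed, the sign vector $\sigma$ of $\Delta_J$ satisfies $\|f_\sigma\|^2\le2s$ and $\mathbb E f_\sigma f_\Delta\ge(\frac49-\frac5{12})|\Delta|_1$. Hence $|\Delta|_2^2\le\|f_\Delta\|^2+|\Delta|_1^2/(3s)\le865\|f_\Delta\|^2$.

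**Assumption 2.** The risk has a minimizer $\theta^*$ with $|J(\theta^*)|\le s$ and $\|f_{\theta^*}\|_\infty\le K$.

**Assumption 3.** There is a measurable function $\omega$ with values in $[0,1]$ such that $\psi'(y,u)\ge\omega(y)$ for $|u|\le K+\frac12$, and $\mathbb E(\omega(Y)\mid X)\ge\tau$.

Assumption 3 implies the margin condition of [15] with exponent 2. It also forces all minimizers to define the same function, so the $s$-sparse minimizer is unique by Assumption 1.

Define $\rho^*=\rho^*(n,M,s)$ as the infimum of the numbers $\rho$ with the following property. Some estimator equals the sign vector of $\theta^*$ with probability at least $2/3$ whenever Assumptions 1–3 hold and $|\theta_j^*|\ge\rho$ for all $j\in J(\theta^*)$. Our lower bounds also apply to randomized estimators that know the dictionary and the law of $X$.

We say that the loss is of *Huber type* if $\gamma(y,u)=\phi(y-u)$, where $\phi$ is even and convex, $\phi'$ is Lipschitz and constant on some half-line $[T,\infty)$, and $\phi''\ge2\tau$ on $[-K-1,K+1]$. The Huber loss of [15], whose threshold is $T=2K+\alpha$ with $\alpha>0$, is of this type.

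Let $V$ have an even $C^\infty$ density supported in $[-\frac14,\frac14]$. For $u_0\in[-T,T]$ put
$$h(t)=\tfrac12\mathbb E\phi'(t-V),\qquad g(t)=\tfrac18\big(\phi'(u_0+t)-\phi'(u_0)\big),\qquad \Sigma=2h+g.$$
Both $h$ and $g$ are nondecreasing and vanish at 0. The function $h$ is smooth, with $h'\ge\tau$ on $[-\frac54,\frac54]$. Thus $\Sigma^{-1}$ maps $[-\tau/8,\tau/8]$ into $[-\frac1{16},\frac1{16}]$, and
$$\chi=g\circ\Sigma^{-1}$$
is 1-Lipschitz on $[-\tau/8,\tau/8]$. Let $E_m(\chi,I)$ be the error of best uniform approximation of $\chi$ on an interval $I$ by polynomials of degree at most $m$.

**Theorem 1.** *Let the loss be of Huber type. There are $c,d_0>0$, depending only on $\phi,K,\tau$, such that the following holds. Let $d\ge d_0$ be a power of 4 with $d<s$ and $d\log d\le n$. For every $u_0\in[-T,T]$ and every closed interval $I\subset[-\tau/8,\tau/8]$ of length $|I|\le c\sqrt{d/n}$,*
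$$\rho^*\ge c\min\big(E_{\lceil\log d\rceil}(\chi,I),\,d^{-1/2}\big).\tag{1}$$
*In addition, $\rho^*\ge r/8$ for all $s\ge1$ if $r\le1$ and $n$ is large enough.*

*Proof.* **The distributions.** Let $X$ consist of a uniform point $x$ in a binary cube with $d$ elements, a uniform sign $\sigma$, and $M-d-1$ further uniform signs, all independent. The dictionary consists of $f_1=\sigma$, the $d$ Walsh characters of $x$, and the further signs. It is orthonormal, so Assumption 1 holds. Set
$$c_x=\tfrac18\big(1+(-1)^{x_1x_2+x_3x_4+\cdots}\big)\in\{0,\tfrac14\}.$$
Every Walsh coefficient of $c_x-\frac18$ equals $\pm1/(8\sqrt d)$.

For $\mu\in I^d$ and $|v|\le\tau/4$, define the law of $Y$ given $X$ as follows. With probability $1/2$, take $Y=c_x+V$. If $\sigma=1$, put mass $1/8$ at $c_x-u_0$. Divide the remaining mass between the two points $\pm(T+K+1)$ so that, for $|u|\le K+1$,
$$\mathbb E\big(\phi'(u-Y)\mid X\big)=h(u-c_x)+\mathbf 1_{\sigma=1}\,g(u-c_x)-\frac{\mu_x+\sigma v}2.\tag{2}$$
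At these two points $\phi'(u-Y)=\mp\phi'(T)$, and $\phi'(T)\ge4\tau$. They carry total mass at least $3/8$ and must contribute a constant of modulus at most $\phi'(T)/4$. So the division is possible, and each of the two masses is at least $1/16$ and affine in $(\mu_x,v)$. Assumption 3 holds with $\omega(y)=2\tau\mathbf 1_{|y|\le1/2}$.

**The priors.** Let $m=\lceil\log d\rceil$ and $G=\min(E_m(\chi,I),\tau/(16\sqrt d))$. We may assume $G>0$. By Theorem 4 and a convex combination, there are probability measures $\pi_0,\pi_1$ on $I$ with the same first $m$ moments and $\int\chi\,d(\pi_1-\pi_0)=G$. Under hypothesis $i\in\{0,1\}$, draw the $\mu_x$ independently from $\pi_i$ and set
$$v=\frac1d\sum_x\chi(\mu_x)-iG.$$
Then $|v|\le\tau/4$. Under both hypotheses, $v$ has the same mean $\bar v$ and variance at most $|I|^2/d\le c^2/n$.

**The targets.** Define $\theta^\circ$ by $f_{\theta^\circ}=c_x+\Sigma^{-1}(\mu_x)$. This vector is supported on the Walsh characters, and (2) gives
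$$\nabla R(\theta^\circ)=\tfrac12\,iG\,e_1.$$
The variables $\Sigma^{-1}(\mu_x)$ are i.i.d. in an interval of length at most $|I|/(2\tau)$. By Hoeffding's inequality, their coefficient on a given nonconstant character exceeds $1/(16\sqrt d)$ in modulus with probability at most $2\exp(-\tau^2/(32|I|^2))$. This is at most $2d^{-2}$ for small $c$. The constant coefficient of $f_{\theta^\circ}$ is at least $\frac1{16}-\frac1{8\sqrt d}$. Hence, with probability at least $1-2/d$, all $d$ Walsh coordinates of $\theta^\circ$ have modulus at least $1/(16\sqrt d)$.

If $i=0$, then $\theta^*=\theta^\circ$ and $\theta_1^*=0$.

Let $i=1$, and restrict $R$ to the first $d+1$ coordinates. The other partial derivatives vanish on this subspace. On the ball of radius $1/(4\sqrt{d+1})$ around $\theta^\circ$ we have $|f_\theta|\le1$. There $R$ is $\tau$-strongly convex and has a $B_0$-Lipschitz gradient, where $B_0$ is the Lipschitz constant of $\phi'$. It follows that the minimizer lies in this ball and that $\Delta=\theta^*-\theta^\circ$ satisfies
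$$\frac G{2B_0}\le|\Delta|_2\le\frac G{2\tau}\le\frac1{32\sqrt d},\qquad \tau|\Delta|_2^2\le\frac G2|\theta_1^*|.$$
So $|\theta_1^*|\ge\tau G/(2B_0^2)$.

Thus Assumption 2 holds under both hypotheses. With prior probability at least $1-2/d$, all nonzero coefficients of $\theta^*$ exceed a fixed multiple of $G$. The sign of $\theta_1^*$ identifies the hypothesis.

**The distance between the hypotheses.** Replacing $v$ by $\bar v$ changes the law of the sample by at most $Cn(v-\bar v)^2$ in Kullback divergence. By Pinsker's inequality, it changes each of the two mixtures by at most $Cc$ in total variation.

Now set $v=\bar v$ and condition on the values of $x$ in the sample. The $d$ cells are then independent. Fix $\mu_I\in I$. An observation in cell $x$ has density $1+(\mu_x-\mu_I)\ell$ with respect to its law at $\mu_x=\mu_I$, where $\ell$ is centered and $|\ell|\le C$.

If the cell has $n_x$ observations, expand their joint density in elementary symmetric polynomials of the values of $\ell$. These polynomials are orthogonal, and the terms of degree at most $m$ are the same in both mixtures. The squared total variation distance in the cell is therefore at most
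$$\sum_{j>m}\binom{n_x}j(C|I|)^{2j}.$$
Since $\mathbb E\binom{n_x}j\le(n/d)^j/j!$, its expectation is at most $2/(m+1)!$ for small $c$.

The distance between the two original mixtures is thus at most $2Cc+d\sqrt{2/(m+1)!}$. This is at most $1/4$ for small $c$ and large $d_0$. Every estimator then errs with probability at least $3/8-2/d>1/3$ for some admissible distribution. This proves (1).

For the last claim, take $M$ independent signs as the dictionary. Consider the $M$ models $Y=(r/8)f_j+W$ with $W\sim N(0,1/16)$. They satisfy Assumptions 1–3, and the Kullback divergences between the laws of the sample are at most $(\log M)/4$. Fano's inequality concludes. ∎

## 3 Sign concentration property for smooth losses

In this section the loss need not be of Huber type. We measure its smoothness by a number $\beta\ge1$ and put $k=\lfloor\beta\rfloor$.

**Assumption 4.** The functions $\psi,\dots,\psi^{(k-1)}$ are absolutely continuous in $u$. For some $B$, we have $|\psi^{(l)}|\le B$ for $0\le l\le k$, and $|\psi^{(k)}(y,u)-\psi^{(k)}(y,u')|\le B|u-u'|^{\beta-k}$ for $u\ne u'$.

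The Huber loss satisfies this with $\beta=1$. Fix $\epsilon\in(0,1)$ and suppose that $s\log M\le n^{1-\epsilon}$. Constants may depend on $\beta,B,K,L,\zeta,\tau,\epsilon$, and $n$ is large in terms of them. Set
$$\rho_n=r+(\sqrt s\,r)^\beta,\qquad\delta=D\sqrt s\,r,\qquad\lambda=\Lambda\rho_n,$$
where the constants $D,\Lambda\ge1$ are chosen later, in this order. Then $\delta\le Dn^{-\epsilon/2}\le1/4$.

Write $[t]=\max(-\delta,\min(t,\delta))$ and $p(u)=\operatorname{sign}(u)(|u|-K-\frac14)_+$. For $z=(z_0,\dots,z_k)$ define
$$A(y,z)=\sum_{l=0}^k\frac{\psi^{(l)}(y,z_0)}{l!}\prod_{i=1}^l[z_i-z_0],$$
$$S(y,u,z)=\psi(y,u)+p(u)+A(y,z)+\psi'(y,z_0)\big([u-z_0]-[z_1-z_0]\big)-\psi\big(y,z_0+[u-z_0]\big).$$

The estimator is defined recursively. At level 0 it is zero. At level $t$, take $k+1$ estimators $\hat\theta^0,\dots,\hat\theta^k$ of level $t-1$, computed from disjoint data. Take also two fresh blocks of observations, with empirical measures $P_1$ and $P_2$. With $\hat z_i=f_{\hat\theta^i}(X)$, put
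$$\Gamma(\theta)=P_2\big(S(Y,f_\theta(X),\hat z)F\big)+(P_1-P_2)\big(A(Y,\hat z)F\big).\tag{3}$$
By Lemma 1(a) below, $\Gamma$ is the gradient of a convex function $\mathcal L$. Starting from $U_0=\emptyset$, compute
$$\theta^{(i)}\in\arg\min_{|\theta|_\infty\le n}\big\{\mathcal L(\theta)+\lambda|\theta_{U_i^c}|_1\big\},\qquad U_{i+1}=\{j:|\theta^{(i)}_j|>C_1\lambda\},\tag{4}$$
where $C_1$ is given by Lemma 2. The estimator of level $t$ is $\theta^{(\lceil\log n\rceil)}$.

We stop at level $t_0=\lceil2/\epsilon\rceil$. The total number of blocks is a constant, and we give them equal sizes of order $n$.

**Lemma 1.** *Let Assumptions 3 and 4 hold. The following statements hold with $C$ independent of $D$ and $\Lambda$.*

*(a) The map $u\mapsto S(y,u,z)$ is Lipschitz, with slope at least $\omega(y)$.*

*(b) We have $|A|\le C$. If $\kappa=\min(1,|z-z'|_1)$, then*
$$|A(y,z)-A(y,z')|\le C(\kappa+\delta^\beta),\qquad|S(y,u,z)-S(y,u,z')|\le C(\delta\kappa+\delta^\beta).$$

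*(c) There are functions $q_i(y,w,z_0,\dots,z_{i-1})$, bounded by $C$, with the following property. If $|w|\le K$ and all $z_i$ are within $\delta/2$ of $w$, then*
$$\Big|A(y,z)-\psi(y,w)-\sum_{i=1}^kq_i\,(z_i-w)\Big|\le C\delta^\beta.\tag{5}$$
*If also $|u-w|\le\delta/2$, then $S(y,u,z)=A(y,z)+\psi'(y,z_0)(u-z_1)$.*

*Proof.* We omit $y$ from the notation.

(a) The slope is $\psi'(u)+p'(u)$ if $|u-z_0|>\delta$, and $\psi'(z_0)+p'(u)$ if $|u-z_0|<\delta$. In each case, either $p'(u)=1$ or the argument of $\psi'$ has modulus at most $K+\frac12$.

(b) Let $A_l$ be the $l$-th term of $A$. It is bounded, and $A_0$ changes by at most $C\kappa$. For $l\ge1$, the product in $A_l$ is bounded by $\delta^l$ and changes by at most $C\delta^{l-1}\kappa$. The factor $\psi^{(l)}(z_0)$ changes by at most $C\kappa$ if $l<k$, and by at most $C\kappa^{\beta-k}$ if $l=k$. Since $\delta^k\kappa^{\beta-k}\le\delta^\beta+\delta^{\beta-1}\kappa$, the term $A_l$ changes by at most $C(\delta^{l-1}\kappa+\delta^\beta)$. This proves the bound for $A$.

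Next,
$$S=\psi(u)+p(u)+\sum_{l\ge2}A_l-\varrho(z_0,[u-z_0]),\qquad\varrho(z_0,t)=\int_0^t\big(\psi'(z_0+v)-\psi'(z_0)\big)dv.$$
Let $|t|\le\delta$. If $\beta<2$, then $|\varrho|\le C\delta^\beta$. If $\beta\ge2$, then $\varrho$ is bounded by $C\delta^2$ and is $C\delta$-Lipschitz in both arguments. The bound for $S$ follows.

(c) Take
$$q_i=\sum_{l=i}^k\frac{\psi^{(l)}(z_0)}{l!}[w-z_0]^{l-i}\prod_{j=1}^{i-1}[z_j-z_0].$$
Under the stated conditions no truncation is active. By telescoping, $A-\sum_iq_i(z_i-w)$ is the Taylor polynomial of degree $k$ of $\psi$ at $z_0$, evaluated at $w$. This gives (5). The last identity follows from the definition of $S$. ∎

The next lemma is a perturbed form of Zhang's analysis [19]. Define the norm
$$N(\Delta)=\max\big(\|f_\Delta\|,\ |\Delta|_1/\sqrt s\big).$$

**Lemma 2.** *Let Assumption 1 hold. There are constants $C_1,C_2$, depending only on $\zeta$ and $\tau$, with the following property. Let $\theta^\circ$ have support $J^*$, with $|J^*|\le s$ and $2C_1\lambda<|\theta^\circ_j|\le n$ on $J^*$. Let $0\le b\le\lambda\sqrt s/20$. Suppose that, for all $\Delta$,*
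$$\langle\Gamma(\theta^\circ+\Delta)-\Gamma(\theta^\circ),\Delta\rangle\ge\tau\|f_\Delta\|^2-\frac{\tau\zeta^2}{18}N(\Delta)^2,\tag{6}$$
$$|\langle\Gamma(\theta^\circ),\Delta\rangle|\le\frac\lambda{20}|\Delta_{(J^*)^c}|_1+bN(\Delta).\tag{7}$$
*Then the output $\hat\theta$ of (4) satisfies $\|f_{\hat\theta-\theta^\circ}\|\le C_2b$. If $b\le\lambda$, it also satisfies $|\hat\theta-\theta^\circ|_\infty\le C_1\lambda$.*

*Proof.* Consider a step at which $|U_i\setminus J^*|\le s/4$. Put $J=U_i\cup J^*$, $\nu_i=|U_i\triangle J^*|$ and $\Delta=\theta^{(i)}-\theta^\circ$. Let $Q$ be the left side of (6), which is nonnegative by convexity. Optimality in (4) gives
$$\langle\Gamma(\theta^{(i)}),\Delta\rangle\le\lambda|\Delta_{J^*\setminus U_i}|_1-\lambda|\Delta_{J^c}|_1.$$
Together with (7), this yields
$$Q+\tfrac{19}{20}\lambda|\Delta_{J^c}|_1\le\lambda|\Delta_{U_i\triangle J^*}|_1+bN(\Delta).\tag{8}$$

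There are two cases. If $20bN(\Delta)\le\lambda|\Delta|_1$, then (8) gives $|\Delta_{J^c}|_1\le\frac76|\Delta_J|_1$, so $|\Delta_J|_2\le\|f_\Delta\|/\zeta$. Otherwise $\lambda|\Delta|_1<20bN(\Delta)$, and the bound on $b$ forces $N(\Delta)=\|f_\Delta\|$.

In both cases $N(\Delta)\le3\|f_\Delta\|/\zeta$, so $Q\ge\tau\|f_\Delta\|^2/2$. In both cases the right side of (8) is at most $C(\lambda\sqrt{\nu_i}+b)\|f_\Delta\|$. Hence
$$\|f_\Delta\|\le C(\lambda\sqrt{\nu_i}+b).\tag{9}$$

It follows that $C(\lambda^2\nu_i+b^2)$ bounds $|\Delta_J|_2^2+\lambda|\Delta_{J^c}|_1$ in the first case, and $\lambda|\Delta|_1$ in the second. For $C_1$ large enough,
$$\nu_{i+1}\le\#\{j:|\Delta_j|>C_1\lambda\}\le\tfrac18(\nu_i+b^2/\lambda^2).\tag{10}$$
Since $U_0=\emptyset$ and $\nu_0\le s$, induction gives $\nu_i\le s/4$ for $i\ge1$. So the argument applies at every step, and $\nu_i\le8^{-i}s+b^2/(7\lambda^2)$.

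At the last step $8^{-i}s\le1/2$. As $\nu_i$ is an integer, we get $\nu_i\le b^2/\lambda^2$. The two claims now follow from (9) and (10). ∎

We now attach to each estimator of the recursion an ideal error $\xi$. It is a function of the same observations and is used only in the proof. Let $\mathbb V$ be the space of vectors supported in $J^*=J(\theta^*)$. By Assumption 1, every $v\in\mathbb V$ satisfies
$$\max\big(|v|_\infty,\,N(v)\big)\le\|f_v\|/\zeta,\qquad\|f_v\|_\infty\le L\sqrt s\,\|f_v\|/\zeta.\tag{11}$$

At level 0, set $\xi=0$. At level $t$, let $\xi^0,\dots,\xi^k\in\mathbb V$ be attached to $\hat\theta^0,\dots,\hat\theta^k$. Put $w=f_{\theta^*}(X)$, $z_i=w+f_{\xi^i}(X)$, and
$$\hat\Psi=P_2\big(\psi'(Y,w+[z_0-w])FF^T\big),$$
$$\eta=\hat\Psi\xi^1-(P_1-P)\big(A(Y,z)F\big)-\sum_{i=1}^kP\big(q_if_{\xi^i}F\big).$$
Here $P$ integrates over a fresh pair $(X,Y)$ only.

Let $\Omega$ be the event that, for all $\Delta$,
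$$P_2(\omega f_\Delta^2)\ge\tau\|f_\Delta\|^2-\frac{\tau\zeta^2}{18}N(\Delta)^2,\qquad P_2(f_\Delta^2)\le2N(\Delta)^2.\tag{12}$$
Apply Theorem 5 to $\sqrt{\omega(Y)}F$ and to $F$, on the unit ball of $N$. This gives $\mathbb P(\Omega)\ge1-M^{-4}$. On $\Omega$, we have $v^T\hat\Psi v\ge\tau\|f_v\|^2/2$ for $v\in\mathbb V$, and we define $\xi\in\mathbb V$ by
$$(\hat\Psi\xi-\eta)_{J^*}=0.$$
Outside $\Omega$, we set $\xi=0$.

**Lemma 3.** *Let Assumptions 1–4 hold. There is a constant $C_3$, independent of $D$ and $\Lambda$, such that the following holds at each level $t\le t_0$. If $\ell$ is a linear form on $\mathbb V$ with $|\ell(v)|\le\|f_v\|$, possibly depending on the second block, then*
$$\mathbb P\big(|\ell(\xi)|>C_3r\big)\le C_3M^{-4}.\tag{13}$$
*For $t\ge1$, we also have $\mathbb P(|\hat\Psi\xi-\eta|_\infty>C_3r)\le C_3M^{-3}$.*

*Proof.* We use induction on $t$, allowing the constant to grow with $t$. Level 0 is trivial. Let $v\in\mathbb R^M$ depend only on $\xi^0$ and on the second block, with $N(v)\le1$. We claim that
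$$\mathbb P\big(\Omega\cap\{|\langle v,\eta\rangle|>Cr\}\big)\le CM^{-4}.\tag{14}$$

On $\Omega$, the form $\xi'\mapsto v^T\hat\Psi\xi'$ is bounded by $C\|f_{\xi'}\|$ on $\mathbb V$, and it is independent of $\xi^1$. The form $\xi'\mapsto P(q_if_{\xi'}f_v)$ obeys the same bound and is independent of $\xi^i$. The induction hypothesis, applied conditionally, controls these terms of $\langle v,\eta\rangle$.

The remaining term is $(P_1-P)(Af_v)$. Its summands have variance at most $C$ and are bounded by $C\sqrt s$. Bernstein's inequality bounds it by $C(r+\sqrt s\,r^2)\le2Cr$ with the required probability. This proves (14).

Work on $\Omega$. Given $\ell$, choose $v\in\mathbb V$ with $v^T\hat\Psi\xi'=\ell(\xi')$ for all $\xi'\in\mathbb V$. Then $\|f_v\|\le2/\tau$ and $\ell(\xi)=\langle v,\eta\rangle$, so (13) follows from (11) and (14).

For $j\notin J^*$, apply the same construction to the form $\xi'\mapsto e_j^T\hat\Psi\xi'$. It gives $(\hat\Psi\xi-\eta)_j=\langle v-e_j,\eta\rangle$ with $N(v-e_j)\le C$. A union bound over $j$ ends the proof. ∎

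Let $\hat\theta$ be the estimator of level $t_0$, and let $\tilde\theta_j=\hat\theta_j\mathbf 1_{|\hat\theta_j|>C_1\lambda}$ be its thresholded version.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $s\log M\le n^{1-\epsilon}$. There are constants $D,\Lambda,C$, depending only on $\beta,B,K,L,\zeta,\tau,\epsilon$, such that the following holds for $n\ge C$. If*
$$\min_{j\in J(\theta^*)}|\theta_j^*|\ge C\left(\sqrt{\frac{\log M}n}+\Big(\frac{s\log M}n\Big)^{\beta/2}\right),$$
*then $\tilde\theta$ and $\theta^*$ have the same sign vector with probability at least $1-C/M$.*

*Proof.* We show that the distance between the actual and the ideal error contracts from one level to the next. Take $D=\max(1,2LC_3/\zeta)$. Fix a level $t\ge1$ and put
$$\theta^\circ=\theta^*+\xi,\qquad\varepsilon=\max_i\|f_{\hat\theta^i-\theta^*-\xi^i}\|.$$
Each random bound below holds with probability at least $1-C/M$, and we work on $\Omega$.

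By (11), (13) and a union bound, the vectors $\xi,\xi^0,\dots,\xi^k$ have sup-norm at most $Cr$. In the same way, the corresponding functions are bounded by $\delta/2$ at all points of the second block. By Fubini's theorem and Markov's inequality, the set where $\max_i|f_{\xi^i}|>\delta/2$ has $P$-measure at most $M^{-3}$.

Let $Z$ be the expression inside the modulus in (5). It is bounded by $C\delta^\beta$ outside that set, and by $Cs$ on it. Hence
$$\|Z\|\le C(\delta^\beta+sM^{-3/2})\le C\rho_n.$$
Let $\Gamma^\circ$ be (3) with $z$ in place of $\hat z$. Lemma 1(c) and the identity $P(\psi(Y,w)F)=\nabla R(\theta^*)=0$ give
$$\Gamma^\circ(\theta^\circ)=\hat\Psi(\xi-\xi^1)+P_1\big(A(Y,z)F\big)=(\hat\Psi\xi-\eta)+P(ZF).\tag{15}$$

Next we compare $\Gamma$ with $\Gamma^\circ$. Put $\kappa=\min(1,|\hat z-z|_1)$, so that $\|\kappa\|\le(k+1)\varepsilon$. Condition on the data of the lower levels. Bernstein's inequality and Lemma 1(b) yield
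$$P_2(\kappa^2)\le C(\varepsilon^2+r^2),\qquad\Big|(P_1-P_2)\big((A(Y,\hat z)-A(Y,z))F\big)\Big|_\infty\le Cr(\varepsilon+\delta^\beta+r).$$
For the term of (3) containing $S$, use Lemma 1(b), the Cauchy–Schwarz inequality and (12). For the other term, use $r|\Delta|_1\le\delta N(\Delta)$. We obtain
$$|\langle\Gamma(\theta^\circ)-\Gamma^\circ(\theta^\circ),\Delta\rangle|\le C(\delta\varepsilon+\rho_n)N(\Delta).$$

The vector $\hat\Psi\xi-\eta$ vanishes on $J^*$. So if $\Lambda\ge20C_3$, then (15) and Lemma 3 give (7) with
$$b=C_4(\delta\varepsilon+\rho_n),$$
where $C_4$ does not depend on $\Lambda$. Condition (6) follows from Lemma 1(a) and (12).

Take also $\Lambda\ge20C_4(DK+1)$. Then $b\le\lambda\sqrt s/20$ whenever $\varepsilon\le K$. If the constant in the theorem is large enough, $\theta^\circ$ has the signs of $\theta^*$ and $2C_1\lambda<|\theta_j^\circ|\le K/\zeta+1$ on $J^*$. Thus Lemma 2 applies.

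By induction, every estimator of level $t$ satisfies $\|f_{\hat\theta-\theta^*-\xi}\|\le\varepsilon_t$, where
$$\varepsilon_0=K,\qquad\varepsilon_t=C_2C_4(\delta\varepsilon_{t-1}+\rho_n)\le K.$$
Since $\delta^{t_0}\le D^{t_0}/n$, we have $\delta\varepsilon_{t_0-1}\le\rho_n$ for large $n$. So $b\le2C_4\rho_n\le\lambda$ at the last level. Lemma 2 gives $|\hat\theta-\theta^\circ|_\infty\le C_1\lambda$, and thresholding recovers the signs. ∎

## 4 The critical sparsity of a loss

For a loss of Huber type, let $\beta(\phi)\in[1,\infty]$ be the supremum of the values $\beta$ for which Assumption 4 holds. This is the Hölder exponent of $\phi'$. To connect it with Theorem 1 we need an inverse theorem, proved by Bernstein's classical telescoping method.

**Lemma 4.** *Let $\chi$ be continuous on an interval around 0. Suppose that $E_{\lceil C\log(1/|I|)\rceil}(\chi,I)\le C|I|^{\beta_2}$ for all sufficiently short subintervals $I$. Then $\chi$ is of class $C^{\beta_1}$ near 0 for every noninteger $\beta_1\in(0,\beta_2)$.*

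*Proof.* Fix an integer $q>\beta_2$ and a point $x$ near 0. Let $p_j$ be the approximating polynomial on $I_j=[x,x+2^{-j}]$. On $I_{j+1}$, the difference $p_{j+1}-p_j$ has degree $O(j)$ and modulus $O(2^{-j\beta_2})$. By Markov's polynomial inequality, its $q$-th derivative is $O(j^{2q}2^{j(q-\beta_2)})$ there. Summing over the scales gives the same bound for $p_j^{(q)}$ on $I_j$.

Let $2^{-j-1}<qt\le2^{-j}$. The $q$-th finite difference of $\chi$ at $x$ with step $t$ is then at most
$$C2^{-j\beta_2}+Ct^qj^{2q}2^{j(q-\beta_2)}=O(t^{\beta_1})$$
in modulus, uniformly in $x$. Theorem 6(c) concludes. ∎

**Theorem 3.** *Let the loss be of Huber type. Let $s=\lfloor n^a\rfloor$ with $0<a<1$, and let $M\ge n$ with $\log M=n^{o(1)}$.*

*(i) If $a<1-1/\beta(\phi)$, then $\rho^*\asymp\sqrt{(\log M)/n}$.*

*(ii) If $a>1-1/\beta(\phi)$, there is $c>0$ such that $\rho^*\ge n^{-1/2+c}$ for infinitely many $n$.*

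*Proof.* (i) Choose $\beta$ satisfying Assumption 4 with $\beta(1-a)>1$. Then $(\sqrt s\,r)^\beta=o(r)$. Apply Theorem 2 and the last claim of Theorem 1.

(ii) Choose nonintegers $\beta_1,\beta_2$ such that
$$\beta(\phi)<\beta_1<\beta_2,\qquad a<\beta_2(1-a)<1.$$
It suffices to derive a contradiction from the assumption that $\rho^*\le n^{-\beta_2(1-a)/2}$ for all large $n$.

Let $d$ be the largest power of 4 smaller than $s$. Then $\rho^*=o(d^{-1/2})$ and $\sqrt{d/n}\asymp n^{-(1-a)/2}$. By (1), for every $u_0$,
$$E_{\lceil\log n\rceil}(\chi,I)\le Cn^{-\beta_2(1-a)/2}\quad\text{whenever }|I|\le c'n^{-(1-a)/2}.$$
Letting $n$ vary, we obtain the hypothesis of Lemma 4. So $\chi$ is of class $C^{\beta_1}$ near 0.

The same is then true of
$$\Sigma^{-1}(\mu)=h^{-1}\big((\mu-\chi(\mu))/2\big).$$
This function is bi-Lipschitz and $\beta_1>1$, so $\Sigma$ is of class $C^{\beta_1}$ near 0. Hence so is $g=\Sigma-2h$. Therefore $\phi'$ is of class $C^{\beta_1}$ near every $u_0\in[-T,T]$. By compactness, Assumption 4 holds with $\beta_1>\beta(\phi)$, a contradiction. ∎

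## 5 Examples

### 5.1 The Huber loss and its smoothed versions

For $\beta\ge1$ and $T>K+1$, define the even loss $\phi_\beta$ by $\phi_\beta(0)=0$ and
$$\phi_\beta''(t)=(1-t^2/T^2)^{\beta-1}\mathbf 1_{|t|<T}.$$
The case $\beta=1$ is the Huber loss. We take $2\tau\le\phi_\beta''(K+1)$. For these losses we can find $\rho^*$ up to logarithms, for all large $n$ and all $s$.

**Corollary 1.** *Let the loss be $\phi_\beta$, let $\log M\le n^{1/(2\beta+2)}$, and put $\bar s=\min(s,\lfloor n^{\beta/(\beta+1)}\rfloor)$. For large $n$ and all $1\le s\le M$,*
$$c\left(r+\Big(\frac{\bar s}{n\log^2n}\Big)^{\beta/2}\right)\le\rho^*\le C\left(r+\Big(\frac{\bar s\log M}n\Big)^{\beta/2}\right).$$

*Proof.* If the nonzero coefficients have modulus at least $\rho$, Assumptions 1 and 2 give
$$|J(\theta^*)|\le K^2/(\zeta\rho)^2.\tag{16}$$
When $\rho$ equals the claimed upper bound and $C$ is large, this implies $|J(\theta^*)|\le\bar s$. So Theorem 2 applies with $\bar s$ in place of $s$.

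For the lower bound, take $u_0=-T$. Then $g(t)=c_1t_+^\beta(1+O(t))$ near 0. Also $\Sigma(t)=c_2t(1+O(t^e))$ as $t\downarrow0$, for some $e\in(0,1]$. Consequently
$$\chi(\mu)=c_3\mu_+^\beta+O(|\mu|^{\beta+e}),\qquad c_3>0.$$

If $\bar s$ is bounded, the bound $\rho^*\ge r/8$ suffices. Otherwise let $d$ be the largest power of 4 smaller than $\bar s$. Let $I$ be centered at 0, of length $c\sqrt{d/n}$. This length is at most a negative power of $n$, so Lemma 5 gives
$$E_{\lceil\log d\rceil}(\chi,I)\ge c'(|I|/\log n)^\beta-C|I|^{\beta+e}\ge c''(|I|/\log n)^\beta.$$
Finally $(d/n)^{\beta/2}\le d^{-1/2}$, and Theorem 1 concludes. ∎

An estimator with sup-norm error below $\rho/2$ recovers the signs by thresholding. So the lower bound also applies to sup-norm estimation. For the Huber loss and $s\le\sqrt n$, the sup-norm error is at least of order $\sqrt{s/n}/\log n$.

The Lipschitz condition on the distribution function in [15] does not by itself remove the obstruction. Let $U$ be uniform on $[-\frac12,\frac12]$. Apply the construction of Theorem 1 to the loss $\mathbb E\phi_1(\cdot+U)$, with $\tau=1/4$ and $u_0=-T-\frac12$, so that $g(t)=t_+^2/16$ near 0. Then add an independent copy of $U$ to each response. The new responses have conditional density at most 1, and their Huber risk has the same minimizer. The preceding proof gives the lower bound $cs/(n\log^2n)$ for $s\le n^{2/3}$.

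### 5.2 Robust regression with symmetric noise

Let $Y=f_{\theta^*}(X)+W$, where $\theta^*$ is $s$-sparse and $\|f_{\theta^*}\|_\infty\le K$. Suppose that, given $X$, the noise $W$ is symmetric and $\mathbb P(|W|\le\alpha\mid X)\ge\tau$ for a fixed $\alpha>0$. In this model the target does not depend on which even loss is used, so we may choose a smooth one.

**Corollary 2.** *Let Assumption 1 hold in this model, and let $s\log M\le n^{1-\epsilon}$. There are a constant $C$ and an estimator that, for $n\ge C$, recovers the signs of $\theta^*$ with probability at least $1-C/M$ whenever $\min_{j\in J(\theta^*)}|\theta^*_j|\ge Cr$.*

*Proof.* Take an even $\phi$ such that $\phi''$ is nonnegative, $C^\infty$, compactly supported, and equal to 1 on $[-2K-\alpha-1,\,2K+\alpha+1]$. By symmetry, $\theta^*$ minimizes the risk. Assumption 3 holds with $\omega(y)=\mathbf 1_{|y|\le K+\alpha}$. Apply Theorem 2 with $\beta=1/\epsilon$. ∎

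Compared with Theorem 3 of [15], the sparsity exponent rises from $1/4$ to any number below 1. Mutual coherence, independence of the noise and continuity of its distribution are no longer needed. The exponent cannot exceed 1, since by (16) a bounded target has only $O(n/\log M)$ coefficients of size $r$.

### 5.3 Logistic regression

Let $Y\in\{0,1\}$ and $\gamma(y,u)=-yu+\log(1+e^u)$. Assumption 3 holds with a constant function $\omega$, and Assumption 4 holds for every $\beta$. Theorem 2 therefore gives the following.

**Corollary 3.** *Let Assumptions 1 and 2 hold for the logistic loss, and let $s\log M\le n^{1-\epsilon}$. Then the conclusion of Corollary 2 holds, whether or not the logistic model is correctly specified.*

## 6 Appendix

The following known results were used above.

**Theorem 4 (duality; see [11, 4]).** *Let $\chi$ be continuous on a compact interval $I$. There are probability measures $\pi_0,\pi_1$ on $I$ with the same moments up to order $m$ such that $\int\chi\,d(\pi_1-\pi_0)=2E_m(\chi,I)$.*

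**Theorem 5 (a special case of [2, Theorem 1.1]).** *For all $L,\kappa>0$ there is $C$ with the following property. Let $V_1,\dots,V_n$ be independent copies of $V\in[-L,L]^M$. Let $\mathcal T$ be a set of vectors with $|\Delta|_1\le\sqrt s$ and $\mathbb E\langle V,\Delta\rangle^2\le1$. If $n\ge Cs\log(eM)\log^2(2s)$, then with probability at least $1-2e^{-n/(Cs)}$,*
$$\sup_{\Delta\in\mathcal T}\Big|\frac1n\sum_{i=1}^n\langle V_i,\Delta\rangle^2-\mathbb E\langle V,\Delta\rangle^2\Big|\le\kappa.$$

**Theorem 6 (see [5, Chapters 2 and 4]).** *In (a) and (b), let $p$ be a polynomial of degree at most $m$, bounded by 1 on $[-1,1]$.*

*(a) (Markov) We have $|p'|\le m^2$ on $[-1,1]$.*

*(b) (Bernstein) For complex $z$, we have $|p(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^m\le(1+2|z|)^m$.*

*(c) Let $0<\beta<q$, with $q$ an integer and $\beta$ not an integer. A continuous function on a compact interval is of class $C^\beta$ if its $q$-th differences with step $t$ are uniformly $O(t^\beta)$.*

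The last estimate also goes back to Bernstein. We include a proof that covers integer and noninteger exponents together.

**Lemma 5.** *For each $\beta>0$ there is $c>0$ such that $E_m(t_+^\beta,[-1,1])\ge cm^{-\beta}$ for all $m\ge1$.*

*Proof.* Suppose not. After rescaling, there are polynomials $p_m$ of degree at most $m$ with $\sup_{|t|\le m}|p_m(t)-t_+^\beta|\to0$ along a sequence $m\to\infty$. Let $\mathcal D$ be the forward difference of order $q=\lceil\beta\rceil$ with step 1. The function $\mathcal D(t_+^\beta)$ is bounded on $\mathbb R$, so the polynomials $\mathcal Dp_m$ are uniformly bounded on $[-m/2,m/2]$. Theorem 6(b) gives $|\mathcal Dp_m(z)|\le Ce^{4|z|}$.

By Montel's theorem, $\mathcal D(t_+^\beta)$ extends to an entire function. But it vanishes for $t\le-q$ and is positive on $(-q,-q+1)$, which is impossible. ∎

## References

[1] P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 2009.

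[2] S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.* 53, 2021.

[3] F. Bunea. Honest variable selection in linear and logistic regression models via $\ell_1$ and $\ell_1+\ell_2$ penalization. *Electron. J. Stat.* 2, 2008.

[4] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

[5] R. DeVore and G. Lorentz. *Constructive Approximation.* Springer, 1993.

[6] J. Fan, L. Xue and H. Zou. Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* 42, 2014.

[7] P. Hermann and H. Holzmann. Support estimation in high-dimensional heteroscedastic mean regression. arXiv:2011.01591.

[8] V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint, 2023.

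[9] V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. Henri Poincaré Probab. Stat.* 57, 2021.

[10] L. Lei, P. Bickel and N. El Karoui. Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* 172, 2018.

[11] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[12] Y.-H. Li, J. Scarlett, P. Ravikumar and V. Cevher. Sparsistency of $\ell_1$-regularized M-estimators. arXiv:1410.7605.

[13] L. Lin, F. Su, W. Mou, P. Ding and M. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv preprint, 2024.

[14] P.-L. Loh and M. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45, 2017.

[15] K. Lounici. High-dimensional stochastic optimization with the generalized Dantzig estimator. arXiv:0811.2281.

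[16] A. Nemirovski. Topics in non-parametric statistics. In *Lecture Notes in Math.* 1738, Springer, 2000.

[17] X. Pan, Q. Sun and W.-X. Zhou. Iteratively reweighted $\ell_1$-penalized robust regression. *Electron. J. Stat.* 15, 2021.

[18] P. Sur and E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* 116, 2019.

[19] T. Zhang. Multi-stage convex relaxation for feature selection. *Bernoulli* 19, 2013.
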